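\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the Inevitability of the Incommensurability Phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two highly correlated data sets can have a large Procrustean fitting-error
after principal components analysis is applied to each separately. We ask
whether any other method of dimension reduction would do better. For
high-dimensional spherical Gaussian data with correlation $\beta$, we find the
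asymptotically best fit among all methods that use only interpoint distances
and treat the observations symmetrically. The best possible canonical
correlations between the two embeddings are $\beta^2$ once, $\beta^4$ three
times, $\beta^6$ nine times, $\beta^8$ thirty times, and so on, where the
multiplicities count certain rooted multigraphs. In particular, as the embedding
dimension grows while remaining small compared to the rank of the data, the
normalized fitting-error between whitened embeddings tends to its maximum, for
every method and every $\beta<1$. These results follow from a nonasymptotic
theorem for compact groups without small representations, which expresses the
optimal noise stability of an equivariant subspace through the generators of the
module of covariants.
\end{abstract}

\section{Overview and outline}

Fishkind, Shen, Park and Priebe \cite{FSPP} studied two scientists who take
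noisy measurements of one process and separately reduce their data by principal
components analysis (PCA). Without a spectral gap at the cutoff dimension, the
two reduced data sets may fit each other badly even when the noise is slight.
This is the \emph{incommensurability phenomenon}, a name that goes back to
\cite{PMMA}. Since the explanation involves eigenvectors, one might blame PCA
and hope that a nonlinear method, or one designed for stability, would escape
the phenomenon. We determine how much can be gained by changing the method.

Section \ref{tale} returns to the two scientists and answers the question in
Theorem \ref{main}. Section \ref{general} states and proves our main result,
Theorem \ref{realmain}, for a general group of symmetries, and then deduces
Theorem \ref{main}. Section \ref{illus} applies Theorem \ref{realmain} to linear
projections, to PCA itself, and to spiked covariance matrices.

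\subsection{Earlier work, and a practical moral}

Much is known about the sensitivity of eigenvectors to noise. Chatterjee
\cite{Chat} proved chaos for the top eigenvector of a Gaussian matrix. Sharp
resampling thresholds were found by Bordenave, Lugosi and Zhivotovskiy
\cite{BLZ} for Wigner matrices and by Wang \cite{Wang} for PCA; see also
\cite{BBP} and \cite{CEHK}. These results resolve much smaller noise levels than
we consider, but each concerns the eigenvectors of a specified matrix. Wang
mentions kernel PCA and other methods as directions for further study. Dym,
Lawrence and Siegel \cite{DLS} do treat all equivariant procedures for the
related task of canonicalization, and show that for common group actions none is
continuous. We optimize the stability itself, at a fixed noise level, over all
measurable procedures.

Our proof borrows several ideas. Bounding an operator norm by the dimension of
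the smallest nontrivial representation is the multiplicity argument of Sarnak
and Xue \cite{SX} and Gowers \cite{Gow}. Controlling fourth moments in Wiener
chaos by contractions is familiar from Nualart and Peccati \cite{NP}. Bases of
invariant or equivariant polynomials indexed by graphs are used in the study of
low-degree algorithms by Jones and Potechin \cite{JP}, Montanari and Wein
\cite{MW}, and Kunisky, Moore and Wein \cite{KMW}. The main new step here is
Lemma \ref{key}: a low-dimensional equivariant subspace that is orthogonal to
all equivariant polynomial vectors of low degree must be sensitive to noise. No
equivariant basis of the subspace is assumed. This matters, because Procrustes
fitting forgives any instability in the choice of basis.

The practical moral has two parts. On spherical data a few dimensions can be
made commensurate, although PCA does not find them. If many are needed, then no
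change of distance-based method will suffice. The scientists must share
something further, such as a coordinate system or their data.

\section{The two scientists try every other method \label{tale}}

Two scientists measure $m$ features on each of $n$ days, obtaining matrices
$X,Y\in\R^{m\times n}$. The pairs $(X_{ai},Y_{ai})$ are independent and
bivariate normal, with means $0$, variances $1$, and a fixed correlation
$\beta\in(0,1)$. This is the additive Gaussian case of the Tale of Two
Scientists in \cite{FSPP}, whose $\gamma^2$ is our $\beta$. Write
$H_n=I_n-\frac1n{\bf 1}{\bf 1}^T$ for the centering matrix, and
$N:=\min\{m,n-1\}$ for the rank of $XH_n$.

An \emph{embedding method} $\Phi$ measurably assigns to each data matrix $x$ a
configuration $\Phi(x)\in\R^{k\times n}$. We center and whiten the
configuration, so that $\Phi(x){\bf 1}=0$ and $\Phi(x)\Phi(x)^T=I_k$. Thus
$\|\Phi(x)\|_F=\sqrt k$, as in \cite{FSPP}, and all $k$ dimensions are really
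used. (Section \ref{variants} treats unwhitened configurations.) Call the method
\emph{intrinsic} if the matrix $\Phi(x)^T\Phi(x)$, which records the
configuration up to an orthogonal transformation, has two properties:
\begin{itemize}
\item it depends only on the distances between the columns of $x$;
\item permuting the columns of $x$ permutes its rows and columns in the same way.
\end{itemize}
A method may be randomized, in which case these properties are required in
distribution and the scientists randomize independently. With ties broken at
random, the intrinsic methods include PCA, multidimensional scaling, kernel PCA
with a radial kernel, Isomap, locally linear embedding and Laplacian eigenmaps.
Without the second property, or with a shared random seed, the scientists could
agree perfectly by ignoring their data.

The scientists use intrinsic methods $\Phi$ and $\Phi'$, which need not be the
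same. Their Procrustean fitting-error is
$\epsilon:=\min_{Q^TQ=I_k}\|Q\Phi(X)-\Phi'(Y)\|_F$, and
\begin{equation}\label{proc}
\epsilon^2=2k-2\sum_{j=1}^k\cos\theta_j ,
\end{equation}
where $\theta_1\le\cdots\le\theta_k$ are the principal angles between the row
spaces of $\Phi(X)$ and $\Phi'(Y)$. The cosines are the canonical correlations
between the two configurations. We call $1-\epsilon^2/(2k)\in[0,1]$ the
\emph{fit}, and we let $F(k,m,n)$ be the supremum of the expected fit over all
pairs of intrinsic methods. How large is $F$?

Call a connected multigraph with a distinguished root vertex \emph{admissible}
if it has at least one edge and every vertex other than the root has degree at
least $2$. Loops are allowed, and a loop contributes $2$ to the degree. List the
admissible multigraphs up to root-preserving isomorphism, and let
$\ell_1\le\ell_2\le\cdots$ be their numbers of edges. The only one with one edge
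is a loop. Those with two edges are two loops at the root, a double edge, and an
edge with a loop at its far end. There are $9$ with three edges and $30$ with
four. Put
\[
\phi_k:=\frac1k\sum_{j=1}^k\beta^{2\ell_j}.
\]

\begin{theorem}\label{main}
Let $m,n\to\infty$ at arbitrary relative rates.
\begin{enumerate}
\item[(i)] If $1\le k\le N^{1-\delta}$ for a fixed $\delta>0$, then
$F(k,m,n)=(1+o(1))\,\phi_k$.
\item[(ii)] If $k\to\infty$ and $k=o(N)$, then $F(k,m,n)\to0$.
\item[(iii)] If $k$ is fixed, then $\E\max\{\cos\theta_j-\beta^{2\ell_j},0\}\to0$
for every $j\le k$, uniformly over all pairs of intrinsic methods. There is a
method, not depending on $\beta$, for which $\cos\theta_j\to\beta^{2\ell_j}$ in
probability for every $j\le k$.
\end{enumerate}
Moreover, $\phi_k=\beta^{(2+o(1))\log k/\log\log k}$ as $k\to\infty$.
\end{theorem}

Theorem \ref{main} is proved in Section \ref{count}. For $k=1$, an optimal
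method reports each day's squared distance from the centroid, and its fit tends
to $\beta^2$. No second coordinate is as good as this one. The condition
$k=o(N)$ in (ii) cannot be weakened, as we show in Section \ref{variants}.

\section{The relationship between principal angles and covariants \label{general}}

We first describe a general setting and collect the facts needed to state and
prove Theorem \ref{realmain}.

\subsection{The general setting, and some basic facts \label{setting}}

Let a compact group $G$ act orthogonally on finite-dimensional Euclidean spaces
$\HH$ and $V$. Let $X$ and $Y$ be jointly Gaussian, each standard on $\HH$.
Their cross-covariance $B$ is assumed to be symmetric, to commute with $G$, and
to satisfy $0\preceq B\preceq\beta I$. The main case is $B=\beta I$.

Fix $1\le k\le\dim V$. A \emph{rule} is a measurable function $P(x,\omega)$ of
$x\in\HH$ and a random seed $\omega$, whose values are orthogonal projections of
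rank $k$ on $V$, such that $P(\gamma x,\omega)$ has the same law as
$\gamma P(x,\omega)\gamma^{-1}$ for all $x\in\HH$ and $\gamma\in G$. Given two
rules, let $\theta_1\le\dots\le\theta_k$ be the principal angles between the
ranges of $P=P(X,\omega)$ and $P'=P'(Y,\omega')$, where $\omega$, $\omega'$ and
$(X,Y)$ are independent. Thus $\cos\theta_j$ is the singular value
$\sigma_j(PP')$. The square Hausdorff distance of \cite{FSPP} is
$d^2=2k-2\sum_j\cos\theta_j$.

We fix an integer $D\ge0$ and a number $N\ge1$, and assume:
\begin{quote}
(Q) For $0\le r\le 2D+1$, every nontrivial irreducible subrepresentation of
$\HH^{\otimes r}$ or of $V\otimes\HH^{\otimes r}$ has dimension at least $N$.
\end{quote}

\medskip\noindent\emph{Wiener chaos.}
A reference for the following facts is \cite{Jan}. A square-integrable function
from $\HH$ to a Euclidean space $U$ is the orthogonal sum of its Hermite
components of degrees $r=0,1,2,\ldots$. The components of degree $r$ form the
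$r$th \emph{chaos}. We identify it isometrically with the space of
\emph{kernels}, the tensors in $U\otimes\HH^{\otimes r}$ that are symmetric in
their $r$ \emph{slots}. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$
refer to this $L^2$ structure, equivalently to the Euclidean structure on
tensors. A function in a chaos is equivariant exactly when its kernel is fixed
by $G$.

The \emph{Wick product} $u\diamond w$ of elements of degrees $r$ and $r'$ is the
component of degree $r+r'$ of their product. Its kernel is a positive multiple
of the symmetrization of $u\otimes w$. Hence, for any kernel $f$ of degree
$r+r'$,
\begin{equation}\label{wick}
\langle f,u\otimes w\rangle=0\quad\Longleftrightarrow\quad
\langle f,u\diamond w\rangle=0 .
\end{equation}
Passing to leading homogeneous parts turns Wick products into ordinary products
of polynomials. The noise operator $Tf(X):=\E[f(Y)\mid X]$ applies $B$ to each
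slot. It is therefore symmetric and positive semidefinite, has norm at most
$\beta^r$ on the $r$th chaos, and respects Wick products.

\medskip\noindent\emph{Fourth moments.}
Let $f_1,\dots,f_4$ lie in chaoses of degrees $r_1,\dots,r_4$, and contract
their $V$-indices in pairs in some given way. The diagram formula states that
\begin{equation}\label{diagram}
\E\,[f_1f_2f_3f_4]=\sum_{\bf t} c({\bf t})\,\nu({\bf t}),\qquad
c({\bf t}):=\frac{\prod_a\sqrt{r_a!}}{\prod_{a<b}t_{ab}!}.
\end{equation}
The sum runs over nonnegative integers $t_{ab}=t_{ba}$ with
$\sum_{b\ne a}t_{ab}=r_a$. The number $\nu({\bf t})$ is obtained by contracting
$t_{ab}$ slots of $f_a$ with $t_{ab}$ slots of $f_b$ for all $a<b$. Replacing
$f_1f_2$ and $f_3f_4$ by Wick products retains just the terms with
$t_{12}=t_{34}=0$. Applying (\ref{diagram}) to normalized Hermite polynomials of
one variable, and using H\"older's inequality and the hypercontractive bound
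$\|f_a\|_{L^4}\le3^{r_a/2}$, we get
\begin{equation}\label{weight}
\sum_{\bf t} c({\bf t})\le 3^{(r_1+r_2+r_3+r_4)/2}.
\end{equation}

We bound $\nu({\bf t})$ in two ways. Let $f_a\frown f_b$ be the contraction of
$f_a$ and $f_b$ over all indices that join them. Then
\begin{equation}\label{pairs}
|\nu({\bf t})|\le\|f_1\frown f_2\|\,\|f_3\frown f_4\|,\qquad
\|f_a\frown f_b\|\le\|f_a\|_{\op}\|f_b\|,
\end{equation}
where $f_a$ is read as a matrix whose rows are the joining indices and whose
columns are the other indices. If the four tensors are joined only along a
$4$-cycle, then $\nu({\bf t})$ is the trace of a product of four matrices. It is
then bounded by the product of the operator norms of any two of them and the
Frobenius norms of the other two. We call this the \emph{cycle bound}. If some
factors are evaluated at $Y$ instead of $X$, then $B$ is inserted in each
contraction of a slot of an $X$-factor with a slot of a $Y$-factor, and
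(\ref{pairs}) remains valid.

\medskip\noindent\emph{Covariants.}
Let $\II_r$ be the space of invariant scalar functions in the $r$th chaos, and
let $\CC_r$ be the space of equivariant $V$-valued functions in it, the
\emph{covariants}. Put $\II=\bigoplus_r\II_r$. Define the space $\PP_r$ of
\emph{primitive} covariants as the orthogonal complement in $\CC_r$ of the span
of the products $\CC_{r-t}\diamond\II_t$ with $t\ge1$. So $\dim\PP_r$ is the
number of elements of degree $r$ in a minimal homogeneous generating set of the
equivariant polynomial maps $\HH\to V$, as a module over the invariant
polynomials.

The operator $T$ preserves $\CC_r$ and the span just mentioned, so it preserves
$\PP_r$. Choose an orthonormal eigenbasis of each of $\PP_0,\dots,\PP_D$. List
all of these vectors as $g_1,\dots,g_L$, with eigenvalues $b_1\ge\dots\ge b_L$,
and put $b_j:=0$ for $j>L$. When $B=\beta I$, we simply have
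$b_j=\beta^{\deg g_j}$ for $j\le L$. By induction on the degree,
\begin{equation}\label{generate}
\CC_r\subseteq\sum_{i=1}^L g_i\diamond\II\qquad(r\le D).
\end{equation}
Let $P^*(x,\omega)$ project onto the span of
$g_1(x),\dots,g_{\min\{k,L\}}(x)$, enlarged to dimension $k$ if necessary by a
uniformly random subspace of its orthogonal complement. This is a rule.

\subsection{The main result \label{result}}

For $a\in\R^k$, write $|a|_+:=(\frac1k\sum_j\max\{a_j,0\}^2)^{1/2}$. This
quantity is monotone and subadditive in $a$, and is at least $\frac1k\sum_ja_j$.

\begin{theorem}\label{realmain}
In the setting of Section \ref{setting}, put
\[
\Delta:=2\beta^{D+1}+3^D\Big[\,5\Big(\frac{k+L}{N}\Big)^{1/8}
+\frac{4L}{\sqrt{kN}}\,\Big].
\]
Any two rules satisfy $\E\,|(\cos\theta_j-b_j)_{j\le k}|_+\le\Delta$. If both
rules are $P^*$, then also $\E\,|(b_j-\cos\theta_j)_{j\le k}|_+\le\Delta$.
Consequently,
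\[
\bigg|\ \inf_{P,P'}\frac{\E\,d^2}{2k}-\Big(1-\frac1k\sum_{j=1}^kb_j\Big)\bigg|
\le\Delta .
\]
\end{theorem}

\noindent The proof rests on Lemmas \ref{mult}, \ref{prod} and \ref{key}.

\begin{lemma}\label{mult}
Let $U$ be one of the spaces in \textup{(Q)}. If an equivariant linear map $f$
from $U$ to an orthogonal representation of $G$ vanishes on the fixed vectors of
$U$, then $\|f\|_{\op}\le N^{-1/2}\|f\|_F$. In particular, for
$1\le t\le\deg g_i$, the kernel of $g_i$, read as a linear map on
$\HH^{\otimes t}$, vanishes on fixed tensors and has operator norm at most
$N^{-1/2}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{mult}:}
If $f\ne0$, then the top eigenspace of $f^Tf$ is a subrepresentation with no
nonzero fixed vector. Its dimension is at least $N$, so
$\|f\|_F^2\ge N\|f\|_{\op}^2$.

Now let $s\in\HH^{\otimes t}$ be fixed, and let $u$ be its contraction with
$g_i$. Symmetrizing $s$ does not change $u$, so we may take $s\in\II_t$. Then
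$u$ is a covariant, and $\|u\|^2=\langle g_i,u\otimes s\rangle=0$ by
(\ref{wick}) and primitivity. $\qed$

\begin{lemma}\label{prod}
Let $g,g'\in\{g_1,\dots,g_L\}$, and let $w,w'$ be covariants with
$\deg g+\deg w=\deg g'+\deg w'=r$. Then:
\begin{enumerate}
\item[(a)] $\|gw^T-g\diamond w^T\|^2\le 3^r\|w\|^2/N$.
\item[(b)] $|\langle g\diamond w^T,g'\diamond w'^T\rangle
-\langle g,g'\rangle\langle w,w'\rangle|\le3^r\|w\|\|w'\|/N$.
\item[(c)] If $w'$ is orthogonal to $g\diamond\II$, then
$|\langle g\diamond w^T,w'\diamond g'^T\rangle|\le3^r\|w\|\|w'\|/N$.
\item[(d)] The variances of $g(X)^Tg'(X)$ and $g(X)^Tg'(Y)$ are at most $9^D/N$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{prod}:}
In each part we bound the relevant numbers $\nu({\bf t})$ in (\ref{diagram}) and
then apply (\ref{weight}).

(a) The left side is $\|gw^T\|^2-\|g\diamond w^T\|^2$. With the factors ordered
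$g,w,g,w$, every term has $t_{12}=t_{34}$, and the left side consists of those
with $t_{12}\ge1$. For these, (\ref{pairs}) and Lemma \ref{mult} give
$|\nu({\bf t})|\le\|w\|^2/N$.

(b) The tensors form the cycle $g,g',w,w'$, with one $V$-index joining $g$ to
$g'$ and one joining $w$ to $w'$. Let $t$ be the number of slots joining $g$ to
$w'$, and $t'$ the number joining $g'$ to $w$. If $t,t'\ge1$, then the cycle
bound and Lemma \ref{mult} give $|\nu({\bf t})|\le\|w\|\|w'\|/N$. If $t=0<t'$,
then all indices of $g$ are contracted with $g'$, so $g\frown g'$ is a fixed
tensor in $\HH^{\otimes t'}$. By Lemma \ref{mult} for $g'$, it is also orthogonal
to all fixed tensors, so it is zero. The case $t'=0<t$ is the same. A term with
$t=t'=0$ occurs just when $\deg g=\deg g'$, and it equals
$\langle g,g'\rangle\langle w,w'\rangle$. If the degrees differ, then
$\langle g,g'\rangle=0$.

(c) The cycle is now $g,w',w,g'$, with one $V$-index joining $g$ to $w'$ and one
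joining $w$ to $g'$. Let $t$ be the number of slots joining $g$ to $g'$. If
$t\ge1$, then the cycle bound and Lemma \ref{mult} again give
$|\nu({\bf t})|\le\|w\|\|w'\|/N$. If $t=0$, then $s:=g\frown w'$ lies in $\II$,
and $\|s\|^2=\langle w',g\otimes s\rangle=0$ by (\ref{wick}) and the hypothesis.

(d) Order the factors $g,g',g,g'$, so that $t_{12}=t_{34}$. The term with
$t_{12}=\deg g=\deg g'$ is the square of the mean; if the degrees differ, then
there is no such term and the mean is zero. In every other term, $g\frown g'$
leaves at least one slot of $g$ or of $g'$ uncontracted. Lemma \ref{mult},
applied to the uncontracted slots of that factor, gives
$\|g\frown g'\|\le N^{-1/2}$. Hence $|\nu({\bf t})|\le1/N$. $\qed$

\begin{lemma}\label{key}
Suppose that $\eta:=(k+L)/N\le1$ and $12\cdot9^DL\le N$. Let $K$ be an
equivariant measurable function from $\HH$ to the symmetric operators on $V$,
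such that
\[
0\preceq K(x)\preceq I,\qquad \tr K(x)\le k,\qquad K(x)g_i(x)=0\quad(i\le L)
\]
for all $x$. Then every function $K'$ from $\HH$ to the symmetric operators on
$V$ with $\|K'\|^2\le k$ satisfies
\[
\E\tr\big(K(X)K'(Y)\big)\le k\,\big(5\cdot3^D\eta^{1/4}+\beta^{2D+2}\big).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{key}:}
Note that $\|K\|^2\le k$. Fix $r\le2D+1$, and let $K_r$ be the component of $K$
in the $r$th chaos; it is equivariant. Let $S$ be the span of all
$g_i\diamond w^T$ and $w\diamond g_i^T$ of degree $r$, where $i\le L$ and $w$ is
a covariant. Write $K_r=M'+M''$, with $M'\in S$ and $M''\perp S$. We bound the
two parts separately.

\emph{The part in $S$.} We can write
\[
M'=\sum_{i=1}^L g_i\diamond w_i^T+\sum_{i=1}^L v_i\diamond g_i^T ,
\]
where the $w_i$ and $v_i$ are covariants and each $v_i$ is orthogonal to
$\sum_{j\le L}g_j\diamond\II$. Indeed, the component of $v_i$ in that space can
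be moved into the first sum, because
$(g_j\diamond s)\diamond g_i^T=g_j\diamond(s\diamond g_i)^T$. Put
$A:=\sum_i(\|w_i\|^2+\|v_i\|^2)$, so that
$\sum_i(\|w_i\|+\|v_i\|)\le\sqrt{2LA}$. Lemma \ref{prod}(b), its transpose, and
Lemma \ref{prod}(c) give
\[
\|M'\|^2\ge A-\frac{3^r}{N}\,2LA\ge\frac A2 .
\]
Since $K$ is symmetric and $Kg_i=0$, the function $K$ is pointwise orthogonal to
the ordinary products $g_iw_i^T$ and $v_ig_i^T$. Hence Lemma \ref{prod}(a) gives
\[
\|M'\|^2=\langle K,M'\rangle\le\sqrt k\,\sqrt{3^r/N}\,\sqrt{2LA}
\le2\sqrt{3^rkL/N}\;\|M'\| ,
\]
and so
\begin{equation}\label{first}
\|M'\|^2\le4\cdot3^r\,kL/N .
\end{equation}

\emph{The part orthogonal to $S$.} Let $0\le t\le r$, $u\in\CC_t$ and
$w\in\CC_{r-t}$. One of $t$ and $r-t$ is at most $D$, so $u\diamond w^T\in S$ by
(\ref{generate}). Now read the kernel of $M''$ as a linear map from
$V\otimes\HH^{\otimes t}$ to $V\otimes\HH^{\otimes(r-t)}$. Let $u$ be a fixed
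tensor in its domain. Symmetrizing the slots of $u$ does not change its image
$w$, so we may take $u\in\CC_t$. Then $w\in\CC_{r-t}$, and
$\|w\|^2=\langle M'',u\otimes w\rangle=0$ by (\ref{wick}). By Lemma \ref{mult},
this map has operator norm at most $N^{-1/2}\|M''\|$.

In the expansion (\ref{diagram}) of $\E\tr(M''M''^TM''M''^T)$, the first two
factors are joined by exactly one $V$-index and some slots, and so are the last
two. Thus (\ref{pairs}) bounds every $|\nu({\bf t})|$ by $\|M''\|^4/N$, and
(\ref{weight}) gives
\[
\E\tr\big((M''M''^T)^2\big)\le9^r\|M''\|^4/N .
\]
By H\"older's inequality for Schatten norms and for expectations,
\[
\|M''\|^2=\langle K,M''\rangle
\le\big(\E\tr K^{4/3}\big)^{3/4}\big(9^r\|M''\|^4/N\big)^{1/4}
\le k^{3/4}3^{r/2}N^{-1/4}\|M''\| ,
\]
and so
\begin{equation}\label{second}
\|M''\|^2\le3^r\,k\sqrt{k/N}.
\end{equation}

By (\ref{first}) and (\ref{second}) we have $\|K_r\|^2\le5\cdot3^rk\sqrt\eta$,
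and therefore $\sum_{r\le2D+1}\|K_r\|^2\le25\cdot9^Dk\sqrt\eta$. On all higher
chaoses $T$ has norm at most $\beta^{2D+2}$. It follows that
$\|TK\|\le\sqrt k\,(5\cdot3^D\eta^{1/4}+\beta^{2D+2})$. The expectation in the
lemma is $\langle TK,K'\rangle$, and the Cauchy--Schwarz inequality completes
the proof. $\qed$\\

We can now prove the main result.\\

\noindent{\bf Proof of Theorem \ref{realmain}:}
If either numerical hypothesis of Lemma \ref{key} fails, then
$\Delta\ge5\cdot3^D\eta^{1/8}>1$ and there is nothing to prove. So assume that
both hold. Let $Z(x):=[g_1(x)|\cdots|g_L(x)]$. Let $U(x)$ be obtained from
$Z(x)$ by replacing its nonzero singular values by $1$, so that
$R(x):=U(x)U(x)^T$ projects onto the column space of $Z(x)$. The function $R$ is
equivariant. Write $Z,U,R$ for the values at $X$, and $Z',U',R'$ for the values
at $Y$.

We first find the singular values of $RR'$. Its nonzero singular values are
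those of $U^TU'$. Put $\Lambda:=\mathrm{diag}(b_1,\dots,b_L)$,
$\zeta:=\|Z^TZ-I\|_F$ and $\zeta':=\|Z'^TZ'-I\|_F$. We have $\E Z^TZ=I$ and
$\E Z^TZ'=\Lambda$. So, by Lemma \ref{prod}(d), each of $\zeta$, $\zeta'$ and
$\|Z^TZ'-\Lambda\|_F$ has expectation at most $3^DL/\sqrt N$.

For $\sigma\ge0$, both $|\sigma-1|$ and $(\sigma-1)^2$ are at most
$|\sigma^2-1|$. Thus $Z-U$ has Frobenius norm at most $\zeta$ and Schatten
$4$-norm at most $\sqrt\zeta$, and similarly for $Z'-U'$. The identity
\[
Z^TZ'-U^TU'=(Z-U)^TU'+U^T(Z'-U')+(Z-U)^T(Z'-U')
\]
now gives
$\|Z^TZ'-U^TU'\|_F\le\zeta+\zeta'+\sqrt{\zeta\zeta'}\le\frac32(\zeta+\zeta')$.
Recall Mirsky's inequality,
$\sum_j(\sigma_j(M_1)-\sigma_j(M_2))^2\le\|M_1-M_2\|_F^2$ (see \cite{HJ}). It
yields
\begin{equation}\label{gram}
\E\Big(\sum_j\big(\sigma_j(RR')-b_j\big)^2\Big)^{1/2}
\le\E\|U^TU'-\Lambda\|_F\le\frac{4\cdot3^DL}{\sqrt N}.
\end{equation}

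Next we compare arbitrary rules with $R$, using the decomposition
\[
PP'=PRR'P'+P(I-R)P'+PR(I-R')P' .
\]
Since the seeds are independent, $\E\|P(I-R)P'\|_F^2=\E\tr(K(X)K'(Y))$, where
\[
K(x):=(I-R(x))\,\E_\omega[P(x,\omega)]\,(I-R(x)),\qquad
K'(y):=\E_{\omega'}P'(y,\omega').
\]
These functions satisfy the hypotheses of Lemma \ref{key}. Likewise,
$\|PR(I-R')P'\|_F^2$ is the trace of the product of $(I-R')P'(I-R')$ and $RPR$,
so Lemma \ref{key} applies with $X$ and $Y$ exchanged. Therefore
\begin{equation}\label{rest}
\E\|PP'-PRR'P'\|_F\le2\sqrt k\,\big(\sqrt5\cdot3^{D/2}\eta^{1/8}+\beta^{D+1}\big).
\end{equation}
Multiplying by projections cannot increase singular values, so
\[
\cos\theta_j-b_j\le\big(\sigma_j(PP')-\sigma_j(PRR'P')\big)
+\big(\sigma_j(RR')-b_j\big).
\]
Mirsky's inequality, (\ref{gram}) and (\ref{rest}) now give the first assertion.

For the second assertion, let $R_0$ be defined like $R$, using only the first
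$\min\{k,L\}$ covariants. The proof of (\ref{gram}) applies to $R_0$, with the
sum restricted to $j\le k$. The range of $P^*$ contains that of $R_0$, so
$\cos\theta_j\ge\sigma_j(R_0R_0')$ when both rules are $P^*$. This gives the
second assertion. The statement about $d^2$ follows from the two assertions,
because $|a|_+\ge\frac1k\sum_ja_j$. $\qed$

\subsection{Counting the covariants of a point cloud \label{count}}

We now specialize to the two scientists. Let $V_0:={\bf 1}^\perp\subset\R^n$,
$\HH:=\R^m\otimes V_0$ and $G:=O(m)\times S_n$. The centered matrices $XH_n$ and
$YH_n$ are standard Gaussian on $\HH$, with $B=\beta I$. We take $V$ to be
$V_0$ here and $\R^m$ in Section \ref{linear}. As in Section \ref{tale},
$N=\min\{m,n-1\}$.

\begin{proposition}\label{quasi}
If $N\ge2D+7$, then \textup{(Q)} holds for both choices of $V$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{quasi}:}
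Let $U$ be a subrepresentation of dimension less than $N$. The Lie algebra of
$SO(m)$ is simple and has larger dimension than that of $SO(U)$, so $SO(m)$ acts
trivially on $U$. So does the alternating group $A_n$, whose nontrivial
representations have dimension at least $n-1$ for $n\ge6$ \cite{JK}.

The spaces in (Q) lie in spaces $(\R^m)^{\otimes p}\otimes(\R^n)^{\otimes q}$
with $p,q\le2D+2$. Each standard basis tensor there omits an index in
$\{1,\dots,m\}$ and two indices in $\{1,\dots,n\}$. It is thus fixed by a
reflection and by a transposition, so its average over $SO(m)\times A_n$ equals
its average over $G$. Hence the two groups have the same fixed tensors, and $G$
acts trivially on $U$. $\qed$

\begin{proposition}\label{degrees}
If $N\ge2D+7$, then the degrees of $g_1,\dots,g_L$ are the terms not exceeding
$D$ of the sequence $(2\ell_j)$ when $V=V_0$, and of the sequence $(2\ell_j+1)$
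when $V=\R^m$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{degrees}:}
By the fundamental theorems of invariant theory \cite{Weyl}, when $m\ge p$ the
$O(m)$-fixed tensors in $(\R^m)^{\otimes p}$ have a basis indexed by the perfect
matchings of the $p$ positions, each matched pair contributing an identity
matrix.

When $n\ge q$, the $S_n$-fixed tensors in $(\R^n)^{\otimes q}$ have a basis
indexed by the set partitions of the $q$ positions, a block of size $a$
contributing $\sum_ie_i^{\otimes a}$. (These tensors are triangularly related to
the orbit sums of standard basis tensors.) Applying $H_n^{\otimes q}$ kills
those with a singleton block. The images of the others therefore span the fixed
tensors of $V_0^{\otimes q}$, and we claim that they form a basis. Let $a_j$ be
the dimension of the fixed space of $V_0^{\otimes j}$, and let $a_j'$ be the
number of partitions of $j$ points without singletons. For every $q\le n$, the
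number of all partitions of $q$ points equals $\sum_j\binom qj a_j$, because
$\R^n=V_0\oplus\R{\bf 1}$. It also equals $\sum_j\binom qj a'_j$, by choosing
the singletons. So $a_q=a'_q$ by induction.

Let $V=V_0$ and $r\le D$. The fixed tensors in
$V\otimes\HH^{\otimes r}=(\R^m)^{\otimes r}\otimes V_0^{\otimes(r+1)}$ have a
basis indexed by pairs consisting of a matching and a partition without
singletons. Permuting the $r$ slots permutes this basis, so $\CC_r$ has a basis
indexed by the orbits. Regard the blocks as vertices, the matched pairs as
edges, and the block containing the $V$-index as the root. An orbit is then an
isomorphism class of rooted multigraphs $\Gamma$ with $r/2$ edges, not
necessarily connected, in which the root has degree at least $1$ and every other
vertex has degree at least $2$. Writing $x_1,\dots,x_n$ for the columns of
$x\in\HH$, the leading part of the corresponding covariant is a multiple of
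\[
p_\Gamma(x):=\sum_{\psi:\,\mathrm{vertices}\to\{1,\dots,n\}}\
\Big(\prod_{\mathrm{edges}\ uv}x_{\psi(u)}^Tx_{\psi(v)}\Big)\,
H_ne_{\psi(\mathrm{root})}.
\]
In the same way, $\II_r$ has a basis indexed by unrooted multigraphs of minimum
degree at least $2$. Multiplication by such an invariant is disjoint union.
Hence the products $\CC_{r-t}\diamond\II_t$ with $t\ge1$ have the same span as
the basis elements with $\Gamma$ disconnected. So $\dim\PP_r$ is the number of
admissible multigraphs with $r/2$ edges.

When $V=\R^m$, the $V$-index is matched with one of the $r$ slots. Take the
block of that slot as the root. The other $r-1$ slots form the edges, and the
same multigraphs arise. The leading parts are now $x\,p_\Gamma(x)$, and the rest
of the argument is unchanged. $\qed$

\begin{proposition}\label{growth}
The number $C(\ell)$ of admissible multigraphs with at most $\ell$ edges
satisfies $\log C(\ell)=(1+o(1))\,\ell\log\ell$. Hence
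$\ell_k=(1+o(1))\log k/\log\log k$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{growth}:}
Such a multigraph has at most $\ell+1$ vertices. Numbering them with the root
first, it is determined by a multiset of at most $\ell$ out of
$M=\binom{\ell+2}2$ possible edges and loops. So
$C(\ell)\le\binom{M+\ell}{\ell}\le\exp(\ell\log\ell+O(\ell))$.

For the lower bound, let $v=\lceil\ell/\log\ell\rceil$, and add $\ell-v$
distinct chords to a fixed rooted $v$-cycle. The results are admissible, and at
most $v!$ of them lie in one isomorphism class. So
\[
C(\ell)\ge\frac1{v!}\binom{v(v-3)/2}{\ell-v}
\ge\frac1{v!}\Big(\frac{v(v-3)}{2\ell}\Big)^{\ell-v}
=\exp\big((1-o(1))\,\ell\log\ell\big).
\]
The last assertion follows from $C(\ell_k-1)<k\le C(\ell_k)$. $\qed$\\

\noindent{\bf Proof of Theorem \ref{main}:}
The distances between the columns of $x$ determine $xH_n$ up to $O(m)$, and
conversely. So $\Phi$ is intrinsic exactly when $\Phi^T\Phi$, as a function of
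$xH_n$, is a rule with $V=V_0$. Every rule arises in this way, by a measurable
choice of orthonormal basis. By (\ref{proc}), $\epsilon^2=d^2$. Thus
Theorem \ref{realmain} and Propositions \ref{quasi} and \ref{degrees} give,
whenever $N\ge2D+7$,
\begin{equation}\label{apply}
\Big|F(k,m,n)-\frac1k\sum_{j\le\min\{k,L\}}\beta^{2\ell_j}\Big|\le\Delta .
\end{equation}

(i) Put $\ell^*:=\ell_k+\lceil\sqrt{\log N}\rceil$ and $D:=2\ell^*+1$, so that
$L=C(\ell^*)\ge k$. By Proposition \ref{growth}, $D=O(\log N/\log\log N)$. So
eventually $N\ge2D+7$, and both $3^D$ and $\beta^{-D}$ are $N^{o(1)}$.
Proposition \ref{growth} also gives $\log C(\ell)=\ell\log\ell+o(\log N)$,
uniformly for $1\le\ell\le\ell^*$. Put $\ell_*:=\max\{\ell_k-1,1\}$. Then
$C(\ell_*)\le k$, and $\ell\log\ell$ increases by only
$O(\sqrt{\log N}\log\log N)$ between $\ell_*$ and $\ell^*$. Hence
$L\le kN^{o(1)}$, and
\[
\Delta\le2\beta^{2\ell_k+2\sqrt{\log N}}+N^{-\delta/8+o(1)}=o(\beta^{2\ell_k}).
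\]
Since $\phi_k\ge\beta^{2\ell_k}$, part (i) follows from (\ref{apply}).

(ii) Fix $D$. Then $L$ is eventually constant, and (\ref{apply}) gives
$\limsup F\le2\beta^{D+1}$. Now let $D\to\infty$.

(iii) Choose $D$ as in (i), so that $\Delta\to0$. The claims follow from the
first two assertions of Theorem \ref{realmain}. The spaces $\PP_r$ do not
involve $\beta$, so $P^*$ does not depend on $\beta$.

Finally, $\beta^{2\ell_k}\le\phi_k\le j/k+\beta^{2\ell_j}$ for every $j\le k$.
Take $j=\lceil k^{1-\tau}\rceil$, apply Proposition \ref{growth}, and let
$\tau\to0$. This gives the stated asymptotics of $\phi_k$. $\qed$

\section{Illustrations \label{illus}}

\subsection{A first illustration: the best linear projection \label{linear}}

In \cite{FSPP} each scientist projects the centered data onto a $k$-dimensional
subspace of $\R^m$, and rescales the result to have Frobenius norm $\sqrt k$.
Suppose that the subspace is chosen by a procedure that is unaffected by
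translating the data or reordering the days, and that commutes with orthogonal
transformations of the data. PCA is such a procedure. These procedures are the
rules of Section \ref{count} with $V=\R^m$. Let $F_{\rm lin}(k,m,n)$ be the
supremum over such procedures of the expected fit $1-\epsilon^2/(2k)$ between
the projected and rescaled data sets.

\begin{theorem}\label{lin}
Let $N\to\infty$ and $k\le N^{1-\delta}$ for a fixed $\delta>0$. The square
Hausdorff distance between the two subspaces satisfies
\[
\sup_{P,P'}\Big(1-\frac{\E\,d^2}{2k}\Big)=(1+o(1))\,\beta\phi_k .
\]
If also $n\ge m^{1+\delta}$, then $F_{\rm lin}(k,m,n)=(1+o(1))\,\beta^2\phi_k$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{lin}:}
The first assertion is proved exactly as Theorem \ref{main}(i), with the degrees
$2\ell_j+1$ in place of $2\ell_j$.

For the second we need a quantitative form of Theorem 1 of \cite{FSPP}. Let
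$\xi$ be the operator norm of the difference between the sample covariance
matrix of the stacked $2m$-dimensional observations and its expectation. The
standard bounds on singular values of Gaussian matrices \cite{DS} give
$\E\xi=O(\sqrt{m/n})$. The fit equals
\[
\frac{\sum_j\sigma_j(PXH_nY^TP')}{\|PXH_n\|_F\,\|P'YH_n\|_F}.
\]
After division by $k(n-1)$, the numerator is within $\xi$ of
$\beta(1-d^2/(2k))$, and the denominator is within $\xi$ of $1$. So the fit is
within $4\xi$ of $\beta(1-d^2/(2k))$ when $\xi\le\frac12$. The same holds when
$\xi>\frac12$, since both quantities lie in $[0,1]$. Finally,
$\E\xi=O(N^{-\delta/2})=o(\phi_k)$. $\qed$\\

For $k=1$ the optimal direction is $\sum_i\|x_i\|^2x_i$, where the $x_i$ are the
centered observations. Up to scale, this is the unstandardized sample skewness
vector of M\'ori, Rohatgi and Sz\'ekely \cite{MRS}. The population skewness is
zero, so the scientists are agreeing on a sampling fluctuation. They lose no
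population variance by doing so, since all directions have the same variance.

When $\beta=.9$, Theorems \ref{main} and \ref{lin} give the following limiting
fits. The last row comes from Proposition \ref{pca} below.
\[
\begin{array}{l||c|c|c|c|c}
 & k=1 & k=2 & k=4 & k=13 & k=43\\ \hline
\mbox{best intrinsic embedding} & .810 & .733 & .695 & .582 & .476\\
\mbox{best projection rule} & .656 & .594 & .563 & .471 & .386\\
\mbox{PCA} & 0 & 0 & 0 & 0 & 0
\end{array}
\]
For comparison, scientists who share a coordinate system can each keep the first
$k$ coordinates, and their fit tends to $.9$ \cite{FSPP}.

\subsection{A second illustration: PCA has too much symmetry}

PCA is equivariant under the larger group $O(m)\times O(V_0)$. So is every
orthogonally equivariant procedure that sees only the sample covariance matrix.

\begin{proposition}\label{pca}
Let $N\ge7$ and $k\le N$, and let $V$ be $\R^m$ or $V_0$. Any two rules for the
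group $O(m)\times O(V_0)$ satisfy
\[
\E\,\frac1k\sum_{j=1}^k\cos\theta_j\le7\Big(\frac kN\Big)^{\kappa},\qquad
\kappa:=\frac{\log(1/\beta)}{8\log(3/\beta)} .
\]
\end{proposition}

\noindent{\bf Proof of Proposition \ref{pca}:}
The element $(-I,-I)$ acts trivially on $\HH$ and as $-I$ on $V$. So every
covariant is zero, and $L=0$. Take $D=\lfloor\log(N/k)/(8\log(3/\beta))\rfloor$,
for which $N\ge2D+7$. The argument used for $O(m)$ in Proposition \ref{quasi},
applied to both factors, gives (Q). Theorem \ref{realmain} then applies with
$\Delta=2\beta^{D+1}+5\cdot3^D(k/N)^{1/8}\le7(k/N)^\kappa$. $\qed$\\

Thus the high-dimensional failure of PCA follows from its symmetry alone, with
no reference to eigenvalue spacings.

\subsection{Modifications of the setting \label{variants}}

\noindent\emph{Spiked covariance.}
In the second simulation of \cite{FSPP}, one feature has a larger variance than
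the rest. Theorem \ref{main}(ii) persists in such models.

\begin{proposition}\label{spike}
Fix $s$. Let the pairs of daily measurements be independent and identically
distributed Gaussian vectors. Suppose that both scientists' measurements have
the positive diagonal covariance matrix $\Sigma$, and that their
cross-covariance $\Sigma'$ is diagonal with $0\preceq\Sigma'\preceq\beta\Sigma$.
Suppose that in each of $\Sigma$ and $\Sigma'$ the last $m-s$ diagonal entries
are equal. If $k\to\infty$ and $k=o(N)$, then the expected fit tends to $0$,
uniformly over all pairs of intrinsic methods.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{spike}:}
As a function of $\Sigma^{-1/2}XH_n$, an intrinsic method gives a rule for
$G=O(m-s)\times S_n$. The operator $B=\Sigma^{-1}\Sigma'\otimes I$ commutes with
$G$. Fix $D$. For large $N$, the proof of Proposition \ref{quasi} gives (Q) with
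$N-s$ in place of $N$. The fixed tensors are spanned as in
Proposition \ref{degrees}, except that an $\R^m$-index may carry one of
$e_1,\dots,e_s$ instead of being matched. So $L$ is bounded in terms of $D$ and
$s$. By Theorem \ref{realmain}, the expected fit is at most
$L/k+\Delta=2\beta^{D+1}+o(1)$. Now let $D\to\infty$. $\qed$

\medskip\noindent\emph{Unwhitened configurations.}
Return to the spherical model, and suppose that the configurations are only
centered and scaled to Frobenius norm $\sqrt k$. Let $s_j$ and $s'_j$ be their
singular values in decreasing order. Their row spaces, enlarged at random to
dimension $k$ if necessary, still define rules. By Horn's inequality for the
singular values of a product \cite{HJ}, the fit is at most
$\frac1k\sum_js_js_j'\cos\theta_j$. So Theorem \ref{main}(ii) holds whenever
$s_1$ and $s_1'$ stay bounded. For fixed $k$, Theorem \ref{main}(iii) bounds the
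fit by $\frac1k\sum_js_js'_j\beta^{2\ell_j}\le\beta^2$, up to an error that
tends to $0$ in probability.

\medskip\noindent\emph{Embedding dimension proportional to $N$.}
Let $\Pi$ and $\Pi'$ project onto the $N$-dimensional row spaces of $XH_n$ and
$YH_n$. Then
\[
\tr(XH_nY^T)\le\|XH_n\|_{\op}\|YH_n\|_{\op}\sqrt N\,\|\Pi\Pi'\|_F .
\]
With probability tending to $1$, the left side is $(\beta+o(1))m(n-1)$, and the
product of the operator norms is at most $(4+o(1))\max\{m,n-1\}$ \cite{DS}. So
$\E\|\Pi\Pi'\|_F^2\ge(\beta^2/16-o(1))N$. Let each scientist choose a uniformly
random $k$-dimensional subspace of his or her row space, which is an intrinsic
method. Then $\E\sum_j\cos^2\theta_j=(k/N)^2\,\E\|\Pi\Pi'\|_F^2$, and so
$F(k,m,n)\ge(\beta^2/16-o(1))\,k/N$ for $k\le N$. Hence the condition $k=o(N)$
in Theorem \ref{main}(ii) is necessary.

\section{Summary and discussion}

For high-dimensional spherical Gaussian data, the incommensurability phenomenon
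is a consequence of symmetry. Theorem \ref{realmain} shows that the stable part
of any low-dimensional equivariant subspace is accounted for by the low-degree
generators of the module of covariants, and that a generator of degree $r$
supplies one direction with correlation $\beta^r$. The symmetry group of PCA
admits no covariants, so PCA retains no correlation. The symmetry group common
to all distance-based methods admits one generator for each admissible
multigraph. Only finitely many of these have a given degree, so the best fit
decays as the embedding dimension grows.

Our results concern Gaussian data with a fixed correlation, and a covariance
that is spherical outside a bounded number of directions. Data with richer
structure give a method more to work with, and we make no claim about them. We
also do not know the optimal fit when $m$ is fixed, or when $k$ is proportional
to $N$. It would be interesting to learn whether PCA becomes optimal in the
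latter regime when $n\gg m$.

\end{document}
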